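# Least Squares Decoding from Binary Measurements with Integer Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

With a Gaussian sensing matrix, cardinality constraint least squares finds the support of a sparse signal $x^*\in\mathbb R^n$ from $m$ binary measurements once $|x^*|_{\min}\gtrsim\sqrt{\log n/m}$. We ask which other matrices with i.i.d. entries have this property. For centered subgaussian integer entries, we prove that it holds **if and only if the characteristic function of the entries is nonnegative**. Otherwise the number of measurements must grow by a power of $1/|x^*|_{\min}$. For symmetric entries in $\{0,\pm1\}$ that vanish with probability $q$, the worst case sample complexity is of order $|x^*|_{\min}^{-2\alpha}\log n$, where $\alpha=\max\{1,\log_2(1/q)\}$. The proof rests on a sharp lower bound for small ball probabilities. We also show that for every subgaussian law the bias of the decoder is $\mathcal O(\|x^*\|_\infty)$. This improves the known bound $\mathcal O(\|x^*\|_\infty^{1/2})$, and no decoder can do better in general.

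## 1 Introduction

In 1-bit compressed sensing (1-bit CS), only the sign of each linear measurement is stored [6]. The motivation is cheap hardware. Such hardware also favors sensing matrices whose entries take a few integer values, whereas the theory of least squares decoding is largely Gaussian. For $\pm1$ entries the Gaussian guarantees are known to fail, since $e_1$ and $e_1+e_2/2$ give the same measurements [3]. We determine exactly which integer entries restore the guarantee for the support.

### 1.1 Notation and 1-bit CS model

We write $\Psi_j$ for the columns and $\psi_i$ for the rows of $\Psi\in\mathbb R^{m\times n}$, and $\|\cdot\|$ for the Euclidean norm. We set $\mathrm{sign}(0)=1$. The model is
$$y=\eta\odot\mathrm{sign}(\Psi x^*+\epsilon).\tag{1}$$
Here $\epsilon\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma\ge0$, the $\eta_i$ are i.i.d. signs with $\mathbb P[\eta_i=1]=p\ne1/2$, and $\Psi,\epsilon,\eta$ are independent. The entries of $\Psi$ are independent copies of a subgaussian variable $\xi$ with mean $0$ and variance $1$. We call $\xi$ a *lattice* variable if some nonzero multiple of it is integer valued.

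The signal has $\|x^*\|=1$ and support $J$ of size $s$. For any $u\in\mathbb R^n$, put $|u|_{\min}=\min_{j\in J}|u_j|$. Define
$$c=(2p-1)\sqrt{\frac{2}{\pi(1+\sigma^2)}},\qquad \lambda=\sqrt{\frac{\log n}{m}},\qquad b=\mathbb E[y_1\psi_1].$$
The vector $b$ vanishes off $J$, and $\|b\|\le1$ by Bessel's inequality. The constant $C$ may change from line to line. Like the constants hidden in $\lesssim,\gtrsim,\asymp$, it depends only on the law of $\xi$.

We study the decoder of Ding, Huang, Jiao, Lu and Yang [9],
$$x_{\ell_0}\in\arg\min\{\|y-\Psi x\|^2:\ \|x\|_0\le s\}.\tag{2}$$
They compute it with a generalized Newton algorithm (GNA), a form of hard thresholding pursuit. Starting at $x^0=0$, GNA takes $A^k$ to be the indices of the $s$ largest entries, in absolute value, of $x^k+\mu\Psi^t(y-\Psi x^k)/m$. It takes $x^{k+1}$ to be the least squares fit on $A^k$, and it stops when $A^{k+1}=A^k$. We allow any step size $\mu\in(0,1]$.

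### 1.2 Previous work

For Gaussian rows one has $b=cx^*$. This identity goes back to Brillinger [7] and underlies [9, 19, 20]. It leads to the detectability condition $|x^*|_{\min}\gtrsim\lambda/|c|$ for support recovery stated in [9]. Related Gaussian results appear in [14, 21]. For the linear model, conditions of the same order are proved for hard thresholding pursuit in [24].

Among i.i.d. entries the identity is special to the Gaussian law. If $b$ is parallel to $x^*$ for all noiseless 3-sparse signals, then $\mathbb E|\psi_1^tx|$ is constant on the sphere of $\mathbb R^3$, and a theorem of Braverman forces normality [8, §4.2]. Work on other laws has therefore bounded the bias. Ai, Lapanowski, Plan and Vershynin [3] obtained an additional error $\|x^*\|_\infty^{1/4}$, and Goldstein and Wei [12] obtained $\|x^*\|_\infty^{1/2}$. Both exceed every entry of $x^*$, so they say nothing about the support.

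Other approaches change the measurements. Dithering removes the bias [10], but it requires a random threshold larger than the signal. Combinatorial designs recover supports with special matrices and decoders [1, 17, 18]. We know of no earlier description of the discrete i.i.d. laws for which least squares keeps its Gaussian detection level.

Some of our tools are borrowed. The use of nonnegative characteristic functions in small ball estimates is classical [11, 16]. Our new contribution there is the converse. The induction in Appendix F is modeled on sumset inequalities for the discrete cube, due to Woodall [23] and Hajela and Seymour [13]; see also [5]. Those inequalities yield the case $q=1/3$ of our small ball bound.

### 1.3 Contributions

For $\alpha\ge1$, we call $\xi$ **$\alpha$-detecting** if there is a constant $C$ with the following property. For all $n,s,\sigma,p$ and $x^*$, the condition
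$$m\ \ge\ \frac{C\log n}{c^2\,|x^*|_{\min}^{2\alpha}}\tag{3}$$
implies that, with probability at least $1-C/n^2$, every minimizer in (2) has support $J$. The case $\alpha=1$ is the Gaussian detectability condition.

(1) We characterize the 1-detecting lattice laws (Theorem 3.1).

> *An integer sensing matrix detects the support at the Gaussian rate exactly when its entries have a nonnegative characteristic function. One negative or nonreal value, however small, costs a polynomial factor.*

(2) We find the exact exponent for symmetric ternary matrices (Theorem 3.2).

> *With a proportion $q$ of zeros, the best exponent is $\max\{1,\log_2(1/q)\}$. The Gaussian rate holds exactly when $q\ge1/2$.*

(3) We bound the bias of (2) by $C\|x^*\|_4^2\le C\|x^*\|_\infty$ for every law of $\xi$, and we show that this order is optimal (Theorem 2.1).

Section 2 treats the estimation error and Section 3 treats support recovery. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix and do not rely on the results of [9].

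## 2 Estimation error of cardinality constraint least squares

**Theorem 2.1.** If $m\ge Cs\log n$, then with probability at least $1-C/n^2$,
$$\|x_{\ell_0}/c-x^*\|\ \le\ \frac{C}{|c|}\sqrt{\frac{s\log n}{m}}+\frac{C\,\|x^*\|_4^2}{\sqrt{1+\sigma^2}}.$$

*Proof.* See Appendix B.

**Remark 2.1.** For entries of comparable size, the second term is $\mathcal O(s^{-1/2})$. The bounds of [3] and [12] are $s^{-1/8}$ and $s^{-1/4}$.

No decoder can improve this order in general. Suppose a multiple of $\xi$ takes values in $\{-K,\dots,K\}$, and let $\sigma=0$ and $s\ge2$. The $s$-sparse unit vectors proportional to $(1,\dots,1,t)$ with $0<t<1/K$ all produce the same $y$. Those with $t=1/(4K)$ and $t=3/(4K)$ are at distance $\asymp s^{-1/2}\asymp\|x^*\|_\infty$.

## 3 Support recovery

### 3.1 A population criterion

We first show that support recovery is governed by the smallest entry of $b$ on $J$.

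**Proposition 3.1.**

(a) If $|b|_{\min}\ge C\lambda$, then with probability at least $1-C/n^2$, problem (2) has a unique minimizer, its support is $J$, and GNA returns it after one iteration.

(b) Suppose that $\xi$ is not uniform on $\{\pm1\}$, that $n\ge2s$ and that $m\ge Cs\log n$. If $|b|_{\min}\le\lambda/C$, then with probability at least $1-Cn^{-1/C}$, no minimizer of (2) has support $J$.

(c) Let $\alpha\ge1$. If $|b|_{\min}\gtrsim|c|\,|x^*|_{\min}^\alpha$ for all $x^*,\sigma,p$, then $\xi$ is $\alpha$-detecting. If $|b|_{\min}=o(|x^*|_{\min}^\alpha)$ along a sequence of signals with $\sigma=0$ and $p=1$, then it is not.

*Proof.* See Appendix C.

All positive results below are obtained through (a), so they hold for GNA as well as for (2).

### 3.2 Integer sensing matrices

**Theorem 3.1.** A lattice variable $\xi$ is 1-detecting if and only if
$$\mathbb E\,e^{\mathrm i\theta\xi}\ge0\quad\text{for all }\theta\in\mathbb R.\tag{4}$$
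If (4) fails, there is $\kappa>0$ with the following property. For every $D\ge2$ and $s\ge C\log D$, there is an $s$-sparse signal with $\|x^*\|_\infty\le D|x^*|_{\min}$ such that
$$|b|_{\min}\le C\,D^{-\kappa}\,|c|\,|x^*|_{\min}\qquad\text{whenever }\sigma\le|x^*|_{\min}.\tag{5}$$
In particular, $\xi$ is not $(1+\kappa/2)$-detecting.

*Proof.* See Appendix D.

**Remark 3.1.** Condition (4) is sufficient for every law, lattice or not. The signals in (5) exist at all large sparsity levels. They tolerate a positive amount of noise, so the loss is not caused by the convention for $\mathrm{sign}(0)$.

For continuous entries the criterion is quite different.

**Proposition 3.2.** If $\xi$ has a bounded continuous density $f$, then it is 1-detecting if and only if $f(0)>0$.

*Proof.* See Appendix E.

### 3.3 The exact exponent for ternary matrices

**Theorem 3.2.** Let $\xi$ be symmetric with $\mathbb P[\xi=0]=q\in(0,1)$, and put $\alpha(q)=\max\{1,\log_2(1/q)\}$. For independent copies $\xi_i$ of $\xi$ and every real vector $x$ of any length with $\|x\|\le1$,
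$$\mathbb P\Big[\Big|\sum_ix_i\xi_i\Big|\le t\Big]\ \gtrsim\ t^{\alpha(q)},\qquad 0<t\le1.\tag{6}$$
Consequently $\xi$ is $\alpha(q)$-detecting. If $\xi$ takes only three values, it is not $\alpha$-detecting for any $1\le\alpha<\alpha(q)$.

*Proof.* See Appendix F.

**Remark 3.2.** The extremal signal is proportional to $(1,2,4,\dots,2^{s-1})$. Take ternary entries and $\sigma=0$, and move its smallest entry to an index outside $J$. This leaves $y$ unchanged unless some row vanishes on the other $s-1$ indices, an event of probability at most $mq^{s-1}$. Every decoder therefore needs $m\gtrsim|x^*|_{\min}^{-\log_2(1/q)}$. For $q<1/4$, no decoder at all satisfies the Gaussian guarantee.

## 4 Examples

The table lists the smallest admissible $\alpha$ in (3). Each law is understood to be rescaled to variance one.

| Entries | Characteristic function before rescaling | Smallest $\alpha$ |
|---|---|---|
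| Uniform on $\{-1,0,1\}$ | $(1+2\cos\theta)/3$ | $\log_23$ |
| Ternary with $q=2/3$, as in [2] | $(2+\cos\theta)/3$ | $1$ |
| Uniform on $\{-K,\dots,K\}$ | Dirichlet kernel | greater than $1$ for each $K$ |
| Uniform on $[-1,1]$ | $\sin\theta/\theta$ | $1$ |
| Sum of $k$ random signs, $k$ even | $\cos^k\theta$ | $1$ |
| Sum of $k$ random signs, $k$ odd | $\cos^k\theta$ | none |
| $Z-Z'$, with $Z,Z'$ i.i.d. | $\lvert\mathbb Ee^{\mathrm i\theta Z}\rvert^2$ | $1$ |

For odd $k$, the signal proportional to $(1,t)$ with $0<t<1/k$ has $b_2=0$ when $\sigma=0$, so Proposition 3.1(c) applies. The other rows follow from the results of Section 3.

Closeness to a good law is thus not the criterion. Every equispaced discretization of the uniform law loses the Gaussian rate, and sums of signs alternate between success and failure as they converge to the Gaussian law. The last row gives a simple remedy: subtract two independent matrices.

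## 5 Conclusions

For i.i.d. integer entries, cardinality constraint least squares keeps its Gaussian detection level exactly when the characteristic function is nonnegative. For symmetric ternary entries we found the exact cost of violating this condition. For all subgaussian entries, the direction is recovered up to a bias of the optimal order $\|x^*\|_\infty$. We have not treated correlated entries, and we do not know whether (4) is necessary for discrete laws that are not lattice.

## Appendix A Preliminaries

We use Hoeffding's and Bernstein's inequalities and the restricted isometry property of subgaussian matrices [22]. We also use three standard facts.

- **Hanson–Wright.** Let $X\in\mathbb R^m$ have independent centered coordinates of bounded subgaussian norm, and let $P$ be an orthogonal projection. Then $\mathbb P[|X^tPX-\mathbb EX^tPX|>Ct\sqrt m]\le2e^{-t^2}$ for $1\le t\le\sqrt m$.
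- **Berry–Esseen.** A sum of independent centered $X_i$ with total variance $v^2$ is within $Cv^{-3}\sum_i\mathbb E|X_i|^3$ of $\mathcal N(0,v^2)$ in Kolmogorov distance. A Gaussian summand can be omitted from this sum, by splitting it into small pieces.
- **Kolmogorov–Rogozin.** A combination of $L$ independent copies of $\xi$ with nonzero coefficients has atoms of mass at most $C/\sqrt L$.

Let $\hat x$ be a least squares fit supported on $J$.

**Lemma A.1.** If $m\ge Cs\log n$, the following hold with probability at least $1-C/n^2$.

1. $\frac12\|v\|^2\le\|\Psi v\|^2/m\le2\|v\|^2$ for all $2s$-sparse $v$.
2. The quantities $\|\Psi^ty/m-b\|_\infty$, $\|\Psi^t(y-\Psi b)/m\|_\infty$ and $\big|\|y-\Psi b\|^2/m-(1-\|b\|^2)\big|$ are at most $C\lambda$.
3. $\sum_{j\in J}\Psi_{ij}^2\le m/4$ for all $i$.
4. $\|\Psi^t(y-\Psi\hat x)/m\|_\infty\le C\lambda$.

*Proof.* Item 1 is the restricted isometry property. Items 2 and 3 follow from Bernstein's inequality and a union bound. In item 4, the coordinates in $J$ vanish. The residual has norm at most $\sqrt m$ and is independent of the columns outside $J$, so Hoeffding's inequality bounds the other coordinates. ∎

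For $j\in J$, let $P_j$ project onto the orthogonal complement of the columns indexed by $J\setminus\{j\}$. Put $T_j=\Psi_j^tP_jy/m$.

**Lemma A.2.** For $1\le t\le\sqrt m$, with probability at least $1-Ce^{-t^2}$,
$$|b_j|\min_i(P_j)_{ii}-\frac{Ct}{\sqrt m}\ \le\ |T_j|\ \le\ |b_j|+\frac{Ct}{\sqrt m}.$$

*Proof.* Condition on the $\sigma$-field $\mathcal F$ generated by the columns in $J\setminus\{j\}$. The pairs $(\Psi_{ij},y_i)$ are then independent. Put $\bar y=\mathbb E[y|\mathcal F]$, $e=y-\bar y$ and $\vartheta_i=\mathbb E[\Psi_{ij}y_i|\mathcal F]$. We have
$$mT_j=\Psi_j^tP_j\bar y+\tfrac14(\Psi_j+e)^tP_j(\Psi_j+e)-\tfrac14(\Psi_j-e)^tP_j(\Psi_j-e).$$
By Hoeffding and Hanson–Wright, this is within $Ct\sqrt m$ of its conditional mean $\sum_i(P_j)_{ii}\vartheta_i$.

Since $\mathrm{sign}$ is nondecreasing and $\xi$ is centered, each $\vartheta_i$ is zero or has the sign of $(2p-1)x^*_j$. The absolute value of the conditional mean therefore lies between $\min_i(P_j)_{ii}\,|\sum_i\vartheta_i|$ and $|\sum_i\vartheta_i|$. The $\vartheta_i$ are i.i.d. in $[-1,1]$ with mean $b_j$, so Hoeffding's inequality finishes the proof. ∎

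Write $b=(2p-1)\chi$, where $\chi=\mathbb E[\psi_1\mathrm{sign}(\psi_1^tx^*+\epsilon_1)]$. Let $W_j=\sum_{i\ne j}x_i^*\xi_i+\epsilon_1$. Since $\xi_j$ is centered and independent of $W_j$,
$$\chi_j=\mathbb E\big[\xi_j\big(\mathrm{sign}(W_j+x_j^*\xi_j)-\mathrm{sign}(W_j)\big)\big],\qquad |\chi_j|\le2\,\mathbb E\big[|\xi_j|\mathbf 1_{|W_j|\le|x_j^*\xi_j|}\big].\tag{7}$$

**Lemma A.3.** Let $\alpha\ge1$. Suppose that, for all finite vectors with $\|x\|\le1$,
$$\mathbb P\Big[0\le\sum_ix_i\xi_i\le t\Big]\gtrsim t^\alpha,\qquad0<t\le1.\tag{8}$$
Then $|b_j|\gtrsim|c|\,|x_j^*|^\alpha$ for all $j,x^*,\sigma,p$.

*Proof.* Choose $a\in(0,1]$ such that $\mathbb P[\xi>a]$ and $\mathbb P[\xi<-a]$ are positive. The first integrand in (7) is zero or has the sign of $x_j^*$. Its absolute value is at least $2a$ when $x_j^*\xi_j<-a|x_j^*|$ and $0\le W_j\le a|x_j^*|$. Hence
$$|\chi_j|\gtrsim\mathbb P[0\le W_j\le a|x_j^*|].$$

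If $\sigma\le1$, the central limit theorem shows that $W_j/\sqrt2$ is a weak limit of sums of the form in (8). The interval is closed, so (8) passes to the limit, and the last probability is $\gtrsim|x_j^*|^\alpha$.

If $\sigma>1$, then $|W_j-\epsilon_1|\le2$ with probability at least $3/4$, and $\epsilon_1$ has density $\gtrsim1/\sigma$ on $[-3,3]$. The probability is then $\gtrsim|x_j^*|/\sigma$. ∎

For symmetric $\xi$, condition (8) is equivalent to the same bound for the interval $[-t,t]$.

## Appendix B Proof of Theorem 2.1

Let $\Delta=x_{\ell_0}-b$. The vector $b$ is feasible in (2), so Lemma A.1 gives
$$\tfrac12\|\Delta\|^2\le\|\Psi\Delta\|^2/m\le2\langle\Delta,\Psi^t(y-\Psi b)/m\rangle\le C\sqrt s\,\lambda\|\Delta\|.$$
With $z=x^*/\sqrt{1+\sigma^2}$, it remains to prove
$$\|\chi-\sqrt{2/\pi}\,z\|\lesssim\|z\|_4^2.\tag{9}$$
This is trivial if $\|z\|_\infty>1/2$. Otherwise, partition the coordinates greedily into at most four blocks $B$ with $\|z_B\|^2\le1/2$. We use the coordinates outside a block to smooth the sign function.

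Fix $B$ and write $(\psi_1^tx^*+\epsilon_1)/\sqrt{1+\sigma^2}=S+V$, where $S=\sum_{j\in B}z_j\xi_j$. The variable $V$ is independent of $(\xi_j)_{j\in B}$ and has variance $\omega^2=1-\|z_B\|^2\ge1/2$. Let $g$ be standard normal, and put
$$F(t)=\mathbb E\,\mathrm{sign}(t+\omega g),\qquad \beta=\sum_j|z_j|^3\le\|z\|_4^2.$$
The first four derivatives of $F$ are bounded by absolute constants.

By Berry–Esseen, $\sup_t|\mathbb E\,\mathrm{sign}(t+V)-F(t)|\lesssim\beta$. The $\xi_j$ are orthonormal, so Bessel's inequality yields
$$\sum_{j\in B}\big(\chi_j-\mathbb E[\xi_jF(S)]\big)^2\lesssim\beta^2.$$
Taylor expansion in $\xi_j$ gives
$$\mathbb E[\xi_jF(S)]=z_j\mathbb EF'(S-z_j\xi_j)+\mathcal O(z_j^2)=z_j\mathbb EF'(S)+\mathcal O(z_j^2).$$
Replacing the $\xi_j$ by Gaussians one at a time gives
$$\mathbb EF'(S)=\mathbb EF'(\|z_B\|g)+\mathcal O(\beta)=\sqrt{2/\pi}+\mathcal O(\beta).$$
Thus $\|\chi_B-\sqrt{2/\pi}\,z_B\|\lesssim\beta+\|z\|_4^2$. Summing over the blocks proves (9). ∎

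## Appendix C Proof of Proposition 3.1

**(a)** Since $|b|_{\min}\le s^{-1/2}$, the hypothesis implies the sample size condition of Lemma A.1. Items 1 and 3 of that lemma give $(P_j)_{ii}\ge1/2$ and $m/2\le\|P_j\Psi_j\|^2\le2m$. We have $\hat x_j=mT_j/\|P_j\Psi_j\|^2$. Lemma A.2 with $t=\sqrt{3\log n}$ and a union bound therefore give
$$|\hat x|_{\min}\ge|b|_{\min}/4-C\lambda.\tag{10}$$

Let $v=x_{\ell_0}-\hat x$, and suppose that $x_{\ell_0}$ vanishes at exactly $k\ge1$ indices of $J$. It then has at most $k$ nonzero entries outside $J$. The vector $\Psi^t(y-\Psi\hat x)$ vanishes on $J$, so optimality and item 4 give
$$\tfrac12\|v\|^2\le2\langle v,\Psi^t(y-\Psi\hat x)/m\rangle\le C\sqrt k\,\lambda\|v\|.$$
But $\|v\|\ge\sqrt k\,|\hat x|_{\min}$. This contradicts (10) when the constant in the hypothesis is large. Hence $x_{\ell_0}=\hat x$, and its support is $J$.

For GNA, item 2 gives $A^0=J$ and so $x^1=\hat x$. Item 4 and (10) then give $A^1=J$.

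**(b)** We may assume that $n$ is large. We first show that $1-\|b\|^2\gtrsim1$. Put $X=\psi_1^tb$. Then $1-\|b\|^2=\mathbb E(y_1-X)^2\ge\mathbb E(|X|-1)^2$. By direct expansion and Cauchy–Schwarz,
$$\min\{\mathbb E\xi^4-1,2\}\,\|b\|^4\le\mathrm{Var}(X^2)\le\mathbb E(X^2-1)^2\lesssim(1-\|b\|^2)^{1/2}.$$
Our assumption on $\xi$ gives $\mathbb E\xi^4>1$, and the claim follows.

Choose $j\in J$ with $|b_j|=|b|_{\min}$, and let $r=P_jy$. By Lemma A.1,
$$\|r\|^2/m\ge\|y-\Psi\hat x\|^2/m\ge1-\|b\|^2-C\lambda-Cs\lambda^2\ge\delta$$
for a constant $\delta>0$. Since $\|r\|_1\ge\langle r,y\rangle=\|r\|^2$ and $\|r\|^2\le m$, at least $\delta^2m/4$ entries of $r$ have modulus at least $\delta/2$.

Condition on $y$ and the columns in $J$. Split the rows into $k=\lfloor\delta_1\log n\rfloor$ groups, each containing $\gtrsim m/k$ of these entries. For $l\notin J$, the sum of $\Psi_{il}r_i$ over a group is centered, has variance $\gtrsim m/k$, and has bounded kurtosis. By Paley–Zygmund applied to its positive part, it is $\gtrsim\sqrt{m/k}$ with probability $\gtrsim1$. For a small constant $\delta_1$, this happens in all groups with probability at least $n^{-1/2}$.

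There are at least $n/2$ independent columns outside $J$. So, except with probability $e^{-\sqrt n/2}$, some $l\notin J$ has $\Psi_l^tr/m\ge\delta_2\lambda$, where $\delta_2>0$ is a constant.

Now apply Lemma A.2 with $t$ a small multiple of $\sqrt{\log n}$. Together with the hypothesis, it gives $|T_j|<\delta_2\lambda/2$ with probability at least $1-Cn^{-1/C}$. Adding $j$ to $J\setminus\{j\}$ lowers the residual sum of squares by at most $2mT_j^2$. Adding $l$ lowers it by at least $(\Psi_l^tr)^2/(2m)$, which is strictly more. Hence $J$ is not optimal.

**(c)** The first assertion follows from (a). For the second, suppose first that $\xi$ is uniform on $\{\pm1\}$. Then $x^*\propto(2,1)$ gives $y=\Psi_1$, so $e_1$ is a minimizer for every $m$.

Otherwise fix a large $C'$ and take $m=\lceil C'|x^*|_{\min}^{-2\alpha}\log n\rceil\ge C's\log n$. A signal far enough along the sequence, padded with zeros, satisfies the hypothesis of (b) for all $n\ge2s$. The failure probability then tends to one as $n\to\infty$. Since $C'$ is arbitrary, $\xi$ is not $\alpha$-detecting. ∎

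## Appendix D Proof of Theorem 3.1

### D.1 Sufficiency

Assume (4), which makes $\xi$ symmetric. For $\|x\|\le1$, the characteristic function $\Phi$ of $W=\sum_ix_i\xi_i$ is nonnegative, and $\Phi(u)\ge1-u^2/2$. For $0<t\le1$, the Fejér kernel gives
$$\mathbb P[|W|\le t]\ge\mathbb E\Big(1-\frac{|W|}t\Big)_+=\frac t{2\pi}\int_{\mathbb R}\Big(\frac{\sin(tu/2)}{tu/2}\Big)^2\Phi(u)\,du\gtrsim t,$$
where the last step keeps only $|u|\le1$. Lemma A.3 and Proposition 3.1(c) show that $\xi$ is 1-detecting.

### D.2 Necessity

Suppose that (4) fails. Let $Z$ be a positive multiple of $\xi$ whose support generates $\mathbb Z$, and let $\varphi(\theta)=\mathbb Ee^{\mathrm i\theta Z}$. Below, all variables $Z_i,Z_i'$ are independent copies of $Z$.

We construct weights $w_1=1$ and $1\le w_2,\dots,w_s\le D$, and take $x^*=w/\|w\|$. Then $|x^*|_{\min}=1/\|w\|$. For $W=\sum_{i\ge2}w_iZ_i$, we will prove
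$$\mathbb P[|W|\le u]\lesssim(1+u)^2D^{-\kappa}/\|w\|\qquad(u\ge0).\tag{11}$$
When $\sigma\le1/\|w\|$, the bound in (7) gives $|\chi_1|\lesssim\mathbb E[|Z_1|\mathbf 1_{|W|\le|Z_1|+C|g|}]$, with $g$ an independent standard normal variable. So (11) implies (5).

Let $h$ be the greatest common divisor of the differences of points in the support of $Z$.

**Case $h\ge2$.** Here $Z\equiv a\pmod h$ for some $a$ coprime to $h$. Choose $v_2,\dots,v_s\in\{1,2\}$ whose sum is not divisible by $h$, and put $w_i=Dv_i/2$. Then $2W/D$ is a nonzero integer, and its atoms have mass $\lesssim s^{-1/2}$. Thus $\mathbb P[|W|\le u]\lesssim(u/D)^2s^{-1/2}$. This gives (11) with $\kappa=1$.

**Case $h=1$.** Here $|\varphi(\theta)|\le e^{-\theta^2/C}$ on $[-\pi,\pi]$. We build a sum that is divisible by $M$ with probability less than $1/M$. We then use independent copies of it as digits in base $M$.

*Step 1: one digit.* By periodicity and conjugation, there is $\theta_0\in(0,\pi]$ with $\varphi(\theta_0)\notin[0,\infty)$. Choose $k\ge1$ with $\mathrm{Re}\,\varphi(\theta_0)^k<0$. For $\tau>0$ and a large integer $M$, set
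$$N=\lfloor\tau M^2\rfloor,\qquad a=\lfloor\theta_0M/2\pi\rfloor,\qquad Y=\sum_{i=1}^NZ_i+a\sum_{i=1}^kZ_i'.$$
For $z\in\mathbb Z$, Fourier inversion gives
$$M\,\mathbb P[M\text{ divides }Y+z]=\sum_{-M/2<l\le M/2}\gamma_l\,e^{2\pi\mathrm ilz/M},\qquad\gamma_l=\varphi\Big(\frac{2\pi l}M\Big)^N\varphi\Big(\frac{2\pi la}M\Big)^k.$$
For large $M$ we have $|\gamma_l|\le e^{-\tau l^2/C}$. As $M\to\infty$, $\gamma_l\to e^{-Tl^2}\varphi(l\theta_0)^k$, where $T=2\pi^2\tau\,\mathrm{Var}Z$. By dominated convergence, the sum at $z=0$ tends to
$$1+2e^{-T}\,\mathrm{Re}\,\varphi(\theta_0)^k+2\sum_{l\ge2}e^{-Tl^2}\,\mathrm{Re}\,\varphi(l\theta_0)^k.$$
Fix $\tau$ so large that this limit is below $1$. The sums $\sum_l(1+|l|)|\gamma_l|$ are bounded uniformly in $M$. Hence there are $\varepsilon\in(0,1/4)$ and $B$, independent of $M$, such that for all large $M$ and all $z$,
$$M\,\mathbb P[M\text{ divides }Y+z]\le\min\{B,\ 1-3\varepsilon+B|z|/M\},\qquad\mathbb EY^2\le BM^2.\tag{12}$$

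*Step 2: controlling the carries.* Let $E_z$ be the event that $M$ divides $Y+z$. Splitting at $|Y|/M=\sqrt M$ and using (12) gives $\mathbb E[\mathbf 1_{E_z}|Y|/M]\le2B/\sqrt M$. For $V(z)=1+4B|z|/M$, we obtain
$$\mathbb E\Big[\mathbf 1_{E_z}V\Big(\frac{Y+z}M\Big)\Big]\le\frac1M\Big(1-3\varepsilon+\frac{B|z|}M+\frac{8B^2}{\sqrt M}+\frac{4B^2|z|}{M^2}\Big)\le\frac{1-2\varepsilon}M\,V(z)$$
once $M$ is large. Fix such an $M$, with $1\le a\le M$.

Let $Y_0,Y_1,\dots$ be independent copies of $Y$, and let $\pi_r(z)$ be the probability that $M^r$ divides $z+\sum_{j<r}M^jY_j$. Then $\pi_0=1\le V$ and $\pi_r(z)=\mathbb E[\mathbf 1_{E_z}\pi_{r-1}((Y+z)/M)]$. By induction,
$$\pi_r(z)\le(1-2\varepsilon)^rM^{-r}\,V(z).\tag{13}$$

*Step 3: the signal.* Let $r=\lfloor\log_MD\rfloor$. For each $0\le j<r$, take $N$ weights equal to $M^j$ and $k$ weights equal to $aM^j$. Set the remaining $L=s-1-r(N+k)$ weights equal to $M^r$. The assumption $s\ge C\log D$ ensures that $L\ge1$. All weights lie in $[1,D]$, and $\|w\|\lesssim M^r\sqrt L$.

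Now $W=\sum_{j<r}M^jY_j+M^rS_L$, where $S_L$ is an independent sum of $L$ copies of $Z$. By (13) and the bound on the atoms of $S_L$,
$$\mathbb P[W=z]\lesssim\pi_r(-z)/\sqrt L\lesssim(1-2\varepsilon)^r(1+|z|)/\|w\|.$$
Summing over $|z|\le u$ proves (11) with $\kappa=-\log_M(1-2\varepsilon)$.

Finally, in either case take $s=\lceil C\log D\rceil$ and let $D\to\infty$. Since $|x^*|_{\min}\ge1/(D\sqrt s)$, inequality (5) gives $|b|_{\min}=o(|x^*|_{\min}^{1+\kappa/2})$. By Proposition 3.1(c), $\xi$ is not $(1+\kappa/2)$-detecting, and hence not 1-detecting. ∎

## Appendix E Proof of Proposition 3.2

Take $\sigma=0$ and $x^*\propto(1,t)$ with $t\downarrow0$. By (7) and dominated convergence,
$$\chi_2=2\,\mathbb E\Big[\xi\int_{-t\xi}^0f\Big]=2f(0)t+o(t).$$
If $f(0)=0$, Proposition 3.1(c) shows that $\xi$ is not 1-detecting.

Suppose that $f(0)>0$. By Lemma A.3 and scaling, it suffices to prove (8) with $\alpha=1$ and $\|x\|=1$. For some $a>0$ and $\vartheta\in(0,1)$, the law of $\xi$ is a mixture of the uniform law on $[-a,a]$, with weight $\vartheta$, and another centered law. Let $I$ be the random set of indices that use the uniform component.

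Fix a small $\varepsilon>0$. Consider the event that $I$ contains every $i$ with $|x_i|>\varepsilon$ and that $\|x_I\|^2\ge\vartheta/2$. The first condition has probability at least $\vartheta^{1/\varepsilon^2}$. Given it, $\|x_I\|^2\in[0,1]$ has mean at least $\vartheta$, so the second has probability at least $\vartheta/2$.

Condition on such an $I$. The sum $U=\sum_{i\in I}x_i\xi_i$ is symmetric and log-concave, with variance in $[\vartheta a^2/6,a^2/3]$. Its density is therefore at least $\delta$ on $[-2\delta,2\delta]$, for some $\delta>0$ depending only on $a$ and $\vartheta$.

The sum $U'=\sum_{i\notin I}x_i\xi_i$ is independent of $U$, centered, and of bounded variance. We claim that $\mathbb P[|U'|\le\delta]\gtrsim1$. If $\mathrm{Var}\,U'\le\delta^2/2$, this is Chebyshev's inequality. Otherwise the Berry–Esseen error is $\lesssim\varepsilon/\delta$, and the claim follows when $\varepsilon$ is a small enough constant. Thus $U+U'$ has conditional density $\gtrsim1$ on $[-\delta,\delta]$, which proves (8). ∎

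## Appendix F Proof of Theorem 3.2

We need a known scalar inequality (see [15]), and we include its short proof.

**Lemma F.1.** For $X,Y\ge0$ and $r\ge1$,
$$X+Y\le(X^r+Y^r)^{1/r}+(2-2^{1/r})\sqrt{XY}.$$

*Proof.* Put $\rho=1/r$. By homogeneity and symmetry, take $X=e^{\rho z}$ and $Y=e^{-\rho z}$ with $z\ge0$. The claim becomes $2\cosh(\rho z)-2\le(2\cosh z)^\rho-2^\rho$, with equality at $z=0$. With $u=e^{-2z}$, the corresponding inequality between derivatives is $1-u^\rho\le(1-u)(1+u)^{\rho-1}$. Since $u^{1-\rho}\le\rho+(1-\rho)u$,
$$1-u^\rho\le\frac{\rho(1-u)}{\rho+(1-\rho)u}\le\frac{1-u}{1+(1-\rho)u}\le\frac{1-u}{(1+u)^{1-\rho}}.\qquad∎$$

Call $Z$ *$q$-ternary* if $\mathbb P[Z=0]=q$ and $\mathbb P[Z=1]=\mathbb P[Z=-1]=(1-q)/2$.

**Lemma F.2.** Let $1/4<q\le1/2$, and let $Z_1,\dots,Z_N$ be independent and $q$-ternary. For all $w\in\mathbb R^N$ and $t>0$,
$$\mathbb P\Big[\Big|\sum_iw_iZ_i\Big|<t\Big]\ge\frac12\Big(\frac t{2\|w\|+t}\Big)^{\log_2(1/q)}.$$

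*Proof.* Define $r\in[1,\infty)$ by $2^{1/r}=4q$, so that $\alpha:=\log_2(1/q)=2-1/r$. For a bounded, compactly supported $f\ge0$ on $\mathbb R$, put
$$U_f(z)=\|f(\cdot)f(\cdot+z)\|_{L^r},\qquad\mathcal T_af=\tfrac12\big(f+f(\cdot+a)\big).$$
We claim that, for $q$-ternary $Z$,
$$U_{\mathcal T_af}(z)\le\mathbb E\,U_f(z+aZ).\tag{14}$$
Write $f_0=f$, $f_1=f(\cdot+a)$, $g_0=f(\cdot+z)$ and $g_1=f(\cdot+z+a)$. Apply Lemma F.1 with $X=f_0g_0$ and $Y=f_1g_1$, and use $\sqrt{XY}\le(f_0g_1+f_1g_0)/2$. This gives
$$(f_0+f_1)(g_0+g_1)\le\big((f_0g_0)^r+(f_1g_1)^r\big)^{1/r}+(2-2q)(f_0g_1+f_1g_0).$$
By translation invariance, the first term on the right has $L^r$ norm $2^{1/r}U_f(z)=4qU_f(z)$. The products $f_0g_1$ and $f_1g_0$ have norms $U_f(z+a)$ and $U_f(z-a)$. The triangle inequality and division by $4$ give (14).

Take $f=t^{-1}\mathbf 1_{[0,t]}$, for which $U_f(z)\le t^{-\alpha}\mathbf 1_{|z|<t}$. Let $F=\mathcal T_{w_N}\cdots\mathcal T_{w_1}f$. Iterating (14) gives
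$$\|F\|_{L^{2r}}^2=U_F(0)\le t^{-\alpha}\,\mathbb P\Big[\Big|\sum_iw_iZ_i\Big|<t\Big].$$
The function $F$ is the density of a uniform variable on $[0,t]$ minus $\sum_iw_iB_i$, where the $B_i$ are independent fair bits. By Chebyshev's inequality, it has mass at least $3/4$ on an interval of length $2\|w\|+t$. Hölder's inequality then gives $\|F\|_{L^{2r}}^2\ge\frac9{16}(2\|w\|+t)^{-\alpha}$. ∎

**Proof of (6).** If $q\ge1/2$, the characteristic function of $\xi$ is at least $2q-1\ge0$, and Appendix D.1 applies.

Let $q<1/2$, and put $\alpha=\log_2(1/q)$, $k=\lfloor\alpha\rfloor$ and $q_1=q^{1/k}\in(1/4,1/2]$. Generate a $q$-ternary variable $Z_i$ as the first nonzero value among $k$ independent $q_1$-ternary variables, or as $0$ if all of them vanish. Then $\sum_iw_iZ_i$ is a sum of contributions from $k$ rounds.

Given the earlier rounds, each contribution is a $q_1$-ternary sum whose weights form a subvector of $w$. Applying Lemma F.2 conditionally in each round, with $t/k$ in place of $t$, gives
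$$\mathbb P\Big[\Big|\sum_iw_iZ_i\Big|<t\Big]\ge2^{-k}\Big(\frac t{2k\|w\|+t}\Big)^\alpha.\tag{15}$$

By symmetry we can write $\xi_i=Z_iR_i$. Here the $R_i$ are independent of the $Z_i$ and are distributed as $|\xi|$ conditioned on $\xi\ne0$. For $w_i=x_iR_i$ we have $\mathbb E\|w\|^2\le1/(1-q)\le2$, so $\|w\|\le2$ with probability at least $1/2$. Conditioning on the $R_i$ and using (15) proves (6). Lemma A.3 and Proposition 3.1(c) now show that $\xi$ is $\alpha(q)$-detecting.

**Sharpness.** Let $\xi$ be a multiple of a $q$-ternary variable, with $q<1/2$. Take $\sigma=0$, $p=1$ and $x^*\propto(1,2,\dots,2^{s-1})$, so that $|x^*|_{\min}\asymp2^{-s}$. The integer $\sum_{i=2}^s2^{i-1}Z_i$ is even, and it vanishes only when $Z_2=\dots=Z_s=0$. By (7),
$$|b_1|\le2q^{s-1}\asymp|x^*|_{\min}^{\log_2(1/q)}.$$
Letting $s\to\infty$ and applying Proposition 3.1(c) excludes every exponent below $\log_2(1/q)$. ∎
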